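# Causal effects of intervening variables without determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Sarvet and Stensrud identified the effect of an *intervening* variable, such as a doctor's perception of chronic pain, by the frontdoor formula. Their theorem requires this unrecorded variable to equal the exposure with probability one. We determine when that requirement can be dropped. For an arbitrary directed acyclic graph, we give a graphical criterion for identification at almost every distribution. The criterion is always necessary, and it is sufficient under an explicit lower bound on the numbers of levels of the recorded variables. In the binary case, the intervening variable need only agree with the exposure at least half of the time. It may itself be subject to unmeasured confounding, and the dismissible component conditions may fail. In the original setting, with a binary exposure and a vector of mediators, no bound on the levels is needed, and the effect is identified in this sense exactly when some arrow between the mediators is absent.

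## 1. Introduction

Many exposures of interest in public health cannot be manipulated, and their causes cannot all be measured. A policy can nevertheless change how such an exposure is perceived or acted upon. Wen, Sarvet and Stensrud (2023), hereafter WSS, formalized this idea through an intervening variable $A_M$ that lies between an exposure $A$ and a mediator $M$. Their Theorem 1 shows that the frontdoor formula identifies the mean outcome under an intervention on $A_M$. It allows a direct effect of $A$ on the outcome and unmeasured confounding between the two.

The theorem rests on two structural assumptions. *Determinism* states that $A_M=A$ with probability one. The *dismissible component conditions* state that, given the past, the mediator does not depend on $A$ and the outcome does not depend on $A_M$. Determinism is what makes an unrecorded $A_M$ available to the analyst, but it is hard to defend when $A_M$ is a human judgement.

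In this article we let $A_M$ be unrecorded and random, with unknown error rates. We characterize the graphs in which its effect can still be identified (Theorem 1). The criterion involves only inclusions among parent sets, and it applies to any finite number of levels of $A_M$. Some graphs that satisfy it violate the dismissible component conditions, so that the effect is identified with imperfect perception although it is not identified under determinism.

### 1.1 Related approaches

Deterministic treatment components were introduced by Robins and Richardson (2010). The corresponding counterfactuals in general graphs are treated by Robins, Richardson and Shpitser (2022) and Correa, Lee and Bareinboim (2021). Work on the frontdoor formula has developed robust estimators (Fulcher et al., 2020; Guo, Benkeser and Nabi, 2023), wider and then complete graphical conditions (Wu and Robeva, 2026; arXiv:2612.17270), and proxy methods for confounded mediators (Guo, Wen and Shpitser, 2026). In these works the manipulated variable is recorded or is a copy of a recorded variable.

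Effects of misclassified or hidden treatments are identified in particular models by Mahajan (2006), Hu (2008) and Zhou and Tchetgen Tchetgen (2024). The usual device is a set of three variables that are independent given the hidden one (Kruskal, 1977; Allman, Matias and Rhodes, 2009; Kuroki and Pearl, 2014). Two such variables are not enough (Hall and Zhou, 2003; Henry, Kitamura and Salanié, 2014). Our proofs use the change of basis that underlies both facts.

The closest results concern graphical models with one hidden variable. Allman, Rhodes, Stanghellini and Valtorta (2015) analysed all binary networks in which it is a parent of at most four observed variables, and found models with finitely many conflicting causal effects. Stanghellini and Vantaggi (2013) characterized local identification for undirected graphs with a binary hidden variable. Gordon et al. (2023) gave sufficient conditions for large sparse directed graphs. To our knowledge, no necessary and sufficient criterion has been given for directed graphs of arbitrary size.

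**Example 1 (Chronic pain and opioid use).** In the study of Inoue, Ritz and Arah (2022), reanalysed by WSS, $A$ is chronic pain, $M$ is opioid prescription and $Y$ is death. The policy of interest sets the doctor's perception $A_M$ to "no chronic pain". Perception was not recorded. Determinism excludes doctors who overlook chronic pain or who mistake acute pain for it. We ask which further decisions or notes by the doctor would allow the policy to be evaluated despite such errors.

Section 2 introduces notation, and Section 3 states the assumptions and main result. Section 4 relates the result to the frontdoor formula, and Section 5 returns to Example 1. Section 6 discusses limitations. Proofs are in the appendices.

## 2. Observed and counterfactual variables

Let $X$ be the vector of recorded variables. It includes $A$, any baseline covariates $L$, and a real-valued outcome $Y$. Each recorded variable $W$ has a finite number $|W|\ge2$ of levels. The unrecorded variable $A_M$ has a known number $r\ge2$ of levels. We write $X^{a_M}$ for the recorded vector under an intervention that replaces the natural value of $A_M$ by $a_M$.

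We are given a directed acyclic graph (DAG) on $X$ and $A_M$ in which $A$ is a parent of $A_M$. Fix a temporal order compatible with the graph, and let $M_1,\dots,M_J$ be the children of $A_M$ in that order. We call these simply the *children*. They may include $Y$, and variables that do not affect $Y$.

Each child has one of two known types. A *responsive* child depends on the value that the intervention assigns. A *confounded* child depends on the natural value of $A_M$, as happens when the two share an unmeasured cause. Arrows between recorded variables express only dependence given the past, so they too may result from unmeasured common causes.

Let $F_0$ be the set of parents of $A_M$. For $i\ge1$, let $F_i$ consist of $M_i$ and its recorded parents. We call $F_0,\dots,F_J$ the *families* and put
$$V_t=F_0\cup\dots\cup F_t .$$
No family is contained in an earlier one, because $M_i\notin V_{i-1}$.

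## 3. Effects of an unrecorded intervening variable

The estimand is $\Psi=E(Y^{a_M=a^\dagger})$ for a given level $a^\dagger$. Since $A_M$ is never seen, some assumption must give its levels a meaning. We use the following in place of determinism.

**Assumption 1 (Known ranking).** For each value of the parents of $A_M$, the $r$ conditional probabilities of $A_M$ are non-increasing in a known order of its levels.

For binary $A$ and $A_M$, we take this to mean $P(A_M=A\mid\text{parents})\ge1/2$.

**Assumption 2 (Consistency).** If $A_M=a_M$, then $X^{a_M}=X$.

**Assumption 3 (Factorization).** For every $a_M$,
$$P(A_M=z,\;X^{a_M}=x)=\kappa_0(x;z)\prod_{i=1}^J\kappa_i(x;z_i)\prod_{W\notin\{M_1,\dots,M_J\}}g_W(x),\tag{1}$$
where $z_i=a_M$ for a responsive child and $z_i=z$ for a confounded child. The *kernels* $\kappa_0$, $\kappa_i$ and $g_W$ are conditional probability mass functions of $A_M$, $M_i$ and $W$ given their parents. In particular, $\kappa_i(x;z)$ depends on $x$ only through $F_i$.

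**Assumption 4 (Positivity).** The kernels of the recorded variables are strictly positive.

Equation (1) concerns one intervention at a time, so it makes no cross-world assumption. The model of WSS corresponds to the graph
$$A\to A_M\to M\to Y,\qquad A\to Y,\qquad L\to\text{all other variables},\tag{2}$$
with $M$ responsive and $\kappa_0$ a point mass. Their unmeasured confounder of $A$ and $Y$ is absorbed into $g_Y$. For this graph, (1) amounts to the dismissible component conditions together with exchangeability of $A_M$ given $(A,L)$. Exchangeability is automatic under determinism. If the unmeasured confounder also affects perception, then $Y$ becomes a confounded child.

**Definition 1 (Generic identification).** A *model* is a choice of kernels satisfying Assumptions 1 and 4. Its *identified set* consists of the values of $\Psi$ in all models with the same law of $X$. We call $\Psi$ *generically identified* if this set is a single point for Lebesgue-almost every model.

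We count $Y$ among its own ancestors. If no responsive child is an ancestor of $Y$, then $\Psi=E(Y)$. We exclude that case and let $j^*$ be the largest index such that $M_{j^*}$ is an ancestor of $Y$.

**Definition 2 (Triads, blocks and pivots).**

- A *triad* is a set of three families, none of which contains another.
- An index $t$ is a *cut* if $V_t\subseteq F_k$ for all $k>t$. In particular, $J$ is a cut. Breaking the list $F_0,\dots,F_J$ after every cut divides it into *blocks*.
- A child $M_v$ is a *pivot* if $F_t=F_0\cup\{M_1,\dots,M_t\}$ for all $t\le v$, and $M_v$ is a parent of every later child.

Families in different blocks are nested, so each triad lies within one block. The central condition is the following.

**Condition T.** The block containing $F_{j^*}$, or a later block, contains a triad.

As in proxy methods, sufficiency also requires some variables to have enough levels.

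**Assumption 5 (Numbers of levels).** Every child has at least $r$ levels. Whenever $k\ge1$ and $W\in V_{k-1}\setminus F_k$,
$$|W|\ \ge\ r\cdot r!\prod_{t:\;W\to M_t\to M_k}|M_t|,$$
where an empty product equals one.

The constant is $4$ for binary $A_M$. In any graph, Assumption 5 can be met by choosing the numbers of levels in reverse temporal order.

**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

*(a) If Condition T fails, the identified set contains an open interval for almost every model.*

*(b) If there is a pivot, the identified set has at least two points for a non-empty open set of models.*

*(c) If Condition T and Assumption 5 hold, the identified set is finite for almost every model. If there is also no pivot, it is a single point for almost every model.*

*Hence, under Assumption 5, $\Psi$ is generically identified if and only if Condition T holds and there is no pivot.*

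Parts (a) and (b) hold for all numbers of levels. The criterion therefore describes exactly those graphs in which $\Psi$ is generically identified for some choice of state spaces. It does not depend on $r$, and it can be checked with $O(J^3)$ comparisons of sets. When $\Psi$ is identified, it is obtained by evaluating (1) at any model that reproduces the observed law.

The proof is in Appendices A–C. The reason for Condition T is that a chain of nested families imposes only linear constraints, so it acts as a single measurement of $A_M$. By Dilworth's theorem, a block without a triad splits into two chains, and two measurements cannot determine a mixture. Conversely, any triad turns out to suffice, even when the graph has no three conditionally independent variables. A pivot allows the levels of $A_M$ to be relabelled within one of its strata.

Assumption 5 is unnecessary when the first few children do not depend directly on the exposure.

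**Corollary 1.** *Suppose that Assumptions 1–4 hold and every recorded variable has at least $r$ levels, which is automatic for $r=2$. Then $\Psi$ is generically identified if, for some $1\le j<J$,*

1. *$A$ is a parent of none of $M_1,\dots,M_{j+1}$;*
2. *$F_j\not\subseteq F_{j+1}$; and*
3. *$V_{t-1}\not\subseteq F_t$ whenever $j+1<t\le j^*$.*

*If $A$ is a parent of no child, then $\Psi$ is generically identified if and only if $F_1,\dots,F_J$ do not form a chain under inclusion.*

In particular, take graph (2) with binary $A$ and $A_M$, and with a vector $M$ whose components follow a DAG given $(A_M,L)$. Then $\Psi$ is generically identified without determinism if and only if some pair of components is not joined by an arrow.

## 4. Relation to the frontdoor formula

We now give an identity that holds at individual models, including deterministic ones. Consider graph (2), with $A$ and $A_M$ taking the values $a^\dagger$ and $a^\circ$. Define
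$$\psi_a(l)=\sum_m f(m\mid a,l)\sum_{a'}E(Y\mid L=l,A=a',M=m)f(a'\mid l),$$
so that $E\{\psi_{a^\dagger}(L)\}$ is the frontdoor formula. Let
$$\varepsilon_a(l)=P(A_M\ne A\mid A=a,L=l),\qquad \omega_a(l)=\frac{\varepsilon_a(l)}{1-\varepsilon_{a^\dagger}(l)-\varepsilon_{a^\circ}(l)}.$$

**Proposition 1.** *Suppose that Assumptions 2 and 3 hold for graph (2), that $f(m,a\mid l)>0$, and that $\varepsilon_{a^\dagger}+\varepsilon_{a^\circ}<1$. Then*
$$\Psi=E\{\psi_{a^\dagger}(L)\}+E\big[\omega_{a^\dagger}(L)\{\psi_{a^\dagger}(L)-\psi_{a^\circ}(L)\}\big].\tag{3}$$
*Suppose further that two real-valued components $M_1,M_2$ of $M$ are uncorrelated given $(A_M,L)$, and that $d_i(l)=E(M_i\mid a^\dagger,l)-E(M_i\mid a^\circ,l)\neq0$ for $i=1,2$. Put*
$$\gamma_a(l)=\frac{\operatorname{Cov}(M_1,M_2\mid A=a,L=l)}{d_1(l)d_2(l)}.$$
*Then $\omega_{a^\dagger}(l)$ is the unique non-negative root of*
$$\omega^2+\{1+\gamma_{a^\circ}(l)-\gamma_{a^\dagger}(l)\}\,\omega-\gamma_{a^\dagger}(l)=0.\tag{4}$$

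Setting $\varepsilon_{a^\dagger}=0$ in (3) recovers Theorem 1 of WSS, and shows that in graph (2) determinism is needed only in the exposure group $A=a^\dagger$. Equation (4) is the familiar moment calculation for a misclassified binary regressor (compare Mahajan, 2006). We include it because it makes the simplest case of Corollary 1 explicit. In this case determinism is also testable, since it holds exactly when both covariances vanish. The proof is in Appendix D.

## 5. Application to the chronic pain example

Table 1 applies the criterion to seven possible studies with binary perception. The covariates $L$ are parents of all other variables and are omitted from the table. The variables $M_i$ shown are responsive. Where $Y$ is not shown, it is not a child and has every other recorded variable as a parent.

*Table 1. Generic identification without determinism.*

| Study | Families | Identified? | Reason |
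|---|---|---|---|
| 1 | $\{A\},\{M_1\}$ | No | No triad |
| 2 | $\{A\},\{M_1\},\{M_2\}$ | Yes | Corollary 1 |
| 3 | $\{A\},\{M_1\},\{M_2\},\{A,M_1,M_2,Y\}$ | No | A cut separates the triad from $Y$ |
| 4 | $\{A\},\{M_1\},\{M_2\},\{A,M_2,Y\}$ | Yes | Corollary 1 |
| 5 | $\{A\},\{M_1\},\{A,M_1,M_2\},\{M_1,M_3\}$ | No | No triad |
| 6 | $\{A\},\{M_1\},\{A,M_1,M_2\},\{M_2,M_3\}$ | Yes, under Assumption 5 | Triad $F_0,F_1,F_3$ |
| 7 | $\{A\},\{A,M_1\},\{M_1,M_2\},\{M_1,M_3\}$ | No | Pivot $M_1$ |

Study 1 is that of WSS. With a single unrestricted mediator, their determinism assumption cannot simply be replaced by Assumption 1. Study 2 records a second decision, such as a referral, made independently of the prescription given perception and covariates.

In Study 3, the unmeasured causes of death also affect perception. The effect is then lost. It is recovered in Study 4, where $M_1$ is a chart note that carries no further information about death. The same conclusions hold if perception affects death directly instead of being confounded with it.

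In Studies 5 and 6, the mediator $M_2$ depends on both pain and perception. Under determinism its kernel at discordant values would never enter the observed law, so the effect could not be identified. Without determinism, Study 6 identifies it if, for example, $M_2$ and $M_3$ are binary while the pain score $A$ and the initial dose $M_1$ have eight levels each. Study 5 differs by the position of one arrow and does not identify it for any numbers of levels.

The graph of Study 6 does not make any three recorded variables mutually independent given $A_M$ and other recorded variables. The only candidates are $A$, $M_1$ and $M_3$. Separating $M_3$ from $A$ requires conditioning on $M_2$, which connects $A$ with $M_1$.

## 6. Discussion

We have characterized the DAGs in which the effect of an unrecorded intervening variable can be identified without determinism. Because the criterion uses only the graph, it can guide the choice of measurements before data are collected.

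The result has limits. Theorem 1 and Corollary 1 exclude a null set of models, whereas the theorem of WSS holds at every model satisfying its stronger assumptions. Some exceptions are unavoidable: if all but one of the children ignore $A_M$, the study contains only one measurement of it. We have assumed finite state spaces and a single intervening variable with a known number of levels, and we have not studied estimation.

We also do not claim that Assumption 5 gives the smallest possible numbers of levels. Some restriction is needed to recover the kernels. If all variables in Study 6 are binary, each stratum of $L$ has 16 free parameters in $\kappa_0,\dots,\kappa_3$ but only 14 free probabilities in $f(m_1,m_2,m_3\mid a)$. An exact criterion for every prescribed choice of levels remains open.

## Appendix A. Notation and three lemmas

Regard $\kappa_i(x)=(\kappa_i(x;z))_z$ as a column vector in $\mathbb R^r$. Products $\odot$ and quotients of vectors are entrywise, and $\mathbf 1$ is the vector of ones. Put
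$$p_t(x)=\kappa_0(x)\odot\dots\odot\kappa_t(x),\qquad p_{-1}=\mathbf 1 .$$
Then $p_t$ depends only on $V_t$, and $\sum_{m_t}p_t=p_{t-1}$ for $t\ge1$. In such sums all other coordinates of $x$ are held fixed.

By consistency, the observed law is $\mathbf 1^\top p_J(x)\prod_W g_W(x)$. Summing out variables in reverse temporal order shows that $g_W$ is the observed conditional law of $W$ given its past. Hence two models have the same observed law if and only if they have the same kernels $g_W$ and
$$\mathbf 1^\top p'_t=\mathbf 1^\top p_t\qquad(0\le t\le J).\tag{5}$$
We then call the primed model a *competitor*.

A rational function of the kernels that is not identically zero vanishes only on a null set. To show that it is not identically zero, we may evaluate it wherever it is defined, disregarding Assumptions 1 and 4. We discard finitely many null sets of this kind, none depending on the competitor. In particular, we assume that each vector $\kappa_t(x)$ and $p_t(x)$, $t\ge0$, has distinct positive entries.

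For Lemmas 1 and 3, let $0\le t\le s\le J$ and $K=\{M_{t+1},\dots,M_s\}$. Let $K'\subseteq K$ have $N$ joint levels, indexed by $q$, with $N=1$ if $K'$ is empty.

**Lemma 1.** *Let $i\le t$. Fix the values of all recorded variables except those in $K$ and those named below. For almost every model the following hold.*

*(i) Let $W\in F_i$ be a parent of every member of $K'$, and select $rN$ of its levels. If row vectors $u(q)$ satisfy $\sum_{x_K}u(x_{K'})p_s(x)=0$ at every selected level, then $u=0$.*

*(ii) Let $W,W'\in F_i$ be distinct, each a parent of every member of $K'$. Select $2r$ levels $w$ of $W$ and $2rN$ levels $w'$ of $W'$. If row vectors $u(w,q)$ and $h(w')$ satisfy*
$$\sum_{x_K}\{u(w,x_{K'})-h(w')\}\,p_s(x)=0$$
*at every selected pair, then $u(w,q)=h(w')$ for all selected $w,w'$ and all $q$.*

*Proof.* Both systems are linear and homogeneous, with coefficients polynomial in the kernels, and the stated solutions always solve them. It suffices to find one choice of kernels with no other solutions, since a minor of the required size is then a non-zero polynomial.

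Call each selected level, or pair of levels, a *cell*. We shall give each cell a label $(z,q)$. Choose the kernels so that, at a cell labelled $(z,q)$, the vector $\kappa_i(x)$ is a positive multiple of the $z$th unit vector and $K'$ takes the value $q$ with probability one. Let all other kernels be uniform. The equation for that cell becom $u_z(q)=0$ in (i), and $u_z(w,q)=h_z(w')$ in (ii).

The required $\kappa_i$ is constructed as follows. If $i=0$, use a point mass. If $M_i$ is held fixed, give its fixed value probability one under the cell's $z$ and zero under the other levels of $A_M$. If $M_i$ is $W$ or $W'$, make it uniform, under $z$, on the cells with first label $z$. This last choice is possible provided every $z$ occurs when $M_i$ alone varies.

For (i), label the cells bijectively. For (ii), number $w$ by $0,\dots,2r-1$ and $w'$ by the residues modulo $2rN$. Define the label by
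$$w'-w\equiv2z+2rq+b\pmod{2rN},\qquad 0\le z<r,\quad0\le q<N,\quad b\in\{0,1\}.$$
Every $z$ occurs in every row and column. The equations give
$$h_z(w+2rq+2z)=u_z(w,q)=h_z(w+2rq+2z+1).$$
As $w+2rq$ runs through all residues, $h_z$ is constant and $u_z$ equals that constant. ∎

**Lemma 2.** *Let $k\ge1$. Suppose that $M_k$ and some $W\in V_{k-1}\setminus F_k$ each have at least $r$ levels. For almost every model and every competitor, there is an invertible $r\times r$ matrix $C_k(x)$ with unit column sums, depending only on the recorded parents of $M_k$, such that*
$$p'_{k-1}=C_kp_{k-1},\qquad\kappa_k=C_k^\top\kappa'_k.$$
*Consequently $p'_k=D_kp_k$, where*
$$D_k=\operatorname{diag}(\kappa'_k)\,C_k\operatorname{diag}(\kappa_k)^{-1}$$
*depends only on $F_k$. If $C_k$ is a permutation matrix, then $D_k=C_k$.*

*Proof.* Fix the recorded parents of $M_k$. Let $B$ and $B'$ have rows $\kappa_k(x)^\top$ and $\kappa'_k(x)^\top$, indexed by $m_k$. By (5),
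$$Bp_{k-1}(x)=B'p'_{k-1}(x).$$
Almost everywhere $B$ has rank $r$. By Lemma 1(i) with $K$ empty, the vectors $p_{k-1}(x)$ span $\mathbb R^r$ as $W$ varies. Thus the column space of $B'$ contains that of $B$. Since $B'$ has only $r$ columns, it has rank $r$, and $B=B'C_k$ with $C_k$ invertible. Cancelling $B'$ gives $p'_{k-1}=C_kp_{k-1}$. Both $B$ and $B'$ have unit column sums, so $C_k$ does too. The remaining claims follow from $p'_k=\kappa'_k\odot p'_{k-1}$. ∎

**Lemma 3.** *Let $W\in V_t$ be a parent of every member of $K'$. Let $\Sigma(x)$ be a permutation matrix not depending on $x_K$. Let $R(x)$ be a matrix not depending on $W$, and depending on $x_K$ only through $x_{K'}$. Suppose that*
$$\sum_{x_K}\{R(x)-\Sigma(x)\}\,p_s(x)=0\quad\text{at all values of the other variables}.$$
*For almost every model, this implies $R=\Sigma$ in each of two cases: (i) $|W|\ge r!\,rN$; (ii) $|W|\ge rN$ and $\Sigma$ does not depend on $W$.*

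*Proof.* Fix the variables outside $K\cup\{W\}$. In either case, $\Sigma$ takes a common value $\Sigma_0$ on some $rN$ levels of $W$. Lemma 1(i), applied to each row, gives $R=\Sigma_0$. At every level of $W$ the hypothesis now reads $\Sigma_0p_t=\Sigma p_t$. The entries of $p_t$ are distinct, so $\Sigma=\Sigma_0$. ∎

## Appendix B. Proofs of Theorem 1(c) and Corollary 1

Fix a model outside the discarded null sets, and any competitor.

**Step 1. A triad forces a permutation.** Take a block supplied by Condition T. Among its triads $F_i,F_j,F_k$ with $i<j<k$, choose one with $k$ smallest and, subject to that, $j$ largest.

We claim that $F_i\subseteq F_t$ whenever $j<t<k$. By minimality of $k$, the family $F_t$ contains $F_i$ or $F_j$. It is therefore not contained in $F_k$. If it did not contain $F_i$, then $F_i,F_t,F_k$ would be a triad, contrary to the choice of $j$.

Put $K=\{M_{j+1},\dots,M_{k-1}\}$ and $K'=K\cap F_k$. By the claim, every variable in $F_i$ is a parent of every member of $K'$. Lemma 2 applies at both $j$ and $k$. It gives $p'_j=D_jp_j$ and $p'_{k-1}=C_kp_{k-1}$. Summing the latter over $x_K$ yields
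$$\sum_{x_K}\{C_k(x)-D_j(x)\}\,p_{k-1}(x)=0.\tag{6}$$
There are two cases.

- Suppose that some $W\in F_i$ lies in neither $F_j$ nor $F_k$. Neither matrix in (6) depends on $W$, and Assumption 5 gives $|W|\ge rN$. Apply Lemma 1(i) to each row.
- Otherwise choose $W\in F_i\setminus F_j$ and $W'\in F_i\setminus F_k$, which must be distinct. Then $D_j$ does not depend on $W$, and $C_k$ does not depend on $W'$. Assumption 5 gives $|W|\ge2r$ and $|W'|\ge2rN$. Apply Lemma 1(ii) to each row, for every selection of levels.

In both cases $D_j(x)=C_k(x)$ for all $x$. Thus $D_j$ does not depend on any variable in the non-empty set $F_j\setminus F_k$.

Suppose that, at a value $\xi$ of the recorded parents of $M_j$, some row of $C_j$ has non-zero entries in two columns $z,z'$. The ratio of the corresponding entries of $D_j$ is, as a function of $m_j$, a non-zero multiple of
$$\rho(m_j,\xi)=\kappa_j(x;z')/\kappa_j(x;z).$$
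If $M_j\notin F_k$, it follows that $\rho(\cdot,\xi)$ is constant. Otherwise some parent of $M_j$ lies outside $F_k$. Changing its value gives $\xi^*\ne\xi$ and leaves $D_j$ unchanged, so $\rho(\cdot,\xi)$ and $\rho(\cdot,\xi^*)$ are proportional. Each conclusion confines the model to a null set, which we discard.

Every row of $C_j$ therefore has at most one non-zero entry. Being invertible with unit column sums, $C_j(x)$ is a permutation matrix, which we denote by $\Sigma(x)$. Lemma 2 gives $p'_j=\Sigma p_j$.

**Step 2. The permutation extends to the end of the block.** Suppose that $p'_t=\Sigma p_t$, where $t\ge j$ is not a cut. Now let $k>t$ be the first index with $V_t\not\subseteq F_k$, and choose $W\in V_t\setminus F_k$. Put $K=\{M_{t+1},\dots,M_{k-1}\}$ and $K'=K\cap F_k$. Then $W$ is a parent of every member of $K$. By Lemma 2,
$$\sum_{x_K}(C_k-\Sigma)\,p_{k-1}=p'_t-\Sigma p_t=0.$$
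Assumption 5 and Lemma 3(i) give $C_k=\Sigma$, and hence $p'_k=\Sigma p_k$.

Repeating this argument, we reach a cut $t^*$ with $p'_{t^*}=\Sigma p_{t^*}$. By the choice of block, $t^*\ge j^*$. The positive function $p'_{t^*}$ determines $\kappa'_0,\dots,\kappa'_{t^*}$ by summation and division. These determine $\Psi'$, because non-ancestors of $Y$ sum out of (1). There are finitely many functions $\Sigma$, so the identified set is finite.

**Step 3. A non-trivial permutation requires a pivot.** Let $v$ be the largest index such that $\Sigma$ depends on $M_v$, with $v=0$ if it depends on no child. Summation gives $p'_t=\Sigma p_t$ for $v\le t\le t^*$.

If $v=0$, then $\kappa'_0=\Sigma\kappa_0$. These vectors have distinct entries and obey the same ranking, so $\Sigma=I$ and $\Psi'=\Psi$. It remains to show that $M_v$ is a pivot if $v\ge1$.

*First, $M_v$ is a parent of every later child.* For $v<t\le t^*$ we have $\kappa'_t=\Sigma\kappa_t$, where $\kappa_t$ has distinct entries. Hence $\Sigma$ is a function of $F_t$, and so $M_v\in F_t$. For $t>t^*$ the claim holds because $t^*$ is a cut.

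*Second, $V_{v-1}\subseteq F_v$.* Otherwise take $W\in V_{v-1}\setminus F_v$. Lemma 2 gives $(D_v-\Sigma)p_v=0$, and Lemma 3(i) with $K$ empty gives $D_v=\Sigma$. But $D_v$ has the same zero entries as $C_v$, which does not depend on $M_v$. This contradicts the choice of $v$.

*Third, the families up to $F_v$ have the required form.* Since $p'_v=\Sigma p_v$, the matrix $\Sigma$ is a function of $V_v=F_v$. Keep this function fixed, and define for arbitrary positive kernels
$$\tilde p_t=\sum_{m_{t+1},\dots,m_v}\Sigma p_v\qquad(0\le t<v).$$
At the given model $\tilde p_t=p'_t$. Hence $\tilde p_0$ depends only on $F_0$, and $\tilde p_t/\tilde p_{t-1}$ depends only on $F_t$ for $1\le t<v$. These statements are rational equations in the kernels. After discarding one null set for each of the finitely many $\Sigma$, we may assume that they hold identically.

Choose a value $\xi$ of the recorded parents of $M_v$, two levels $m,m'$ of $M_v$, and a level $z$, such that column $z$ of $\Sigma$ differs at $(\xi,m)$ and $(\xi,m')$. Start with all kernels uniform. In the single conditional law of $M_v$ given $(\xi,z)$, move a small mass $\delta$ from $m'$ to $m$.

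Put $G_t=F_v\setminus\{M_{t+1},\dots,M_v\}$. For these kernels, there is a coordinate in which every $\tilde p_t$ is a constant multiple of
$$1+\delta_t\,I(x\text{ agrees with }\xi\text{ on }G_t),\qquad \delta_t=\delta\Big/\prod_{s=t+1}^{v-1}|M_s|.$$
Thus $\tilde p_0$ depends on every variable in $G_0$. Since $\delta_t>\delta_{t-1}$, the quotient $\tilde p_t/\tilde p_{t-1}$ depends on every variable in $G_t$. It follows that $G_t\subseteq F_t$ for $t<v$. The reverse inclusion follows from $V_{v-1}\subseteq F_v$. Hence $F_t=F_0\cup\{M_1,\dots,M_t\}$ for all $t\le v$, and $M_v$ is a pivot. ∎

**Proof of Corollary 1.** The families $F_0,F_j,F_{j+1}$ form a triad for which $K$ is empty. The first case following (6) applies with $W=A$ and needs only $r$ levels. It gives $p'_j=\Sigma p_j$, where $\Sigma=C_j$ does not depend on $A$.

If $\Sigma$ depended on a child, the second part of Step 3 would give a contradiction, now using $W=A$ and Lemma 3(ii). Hence $\kappa'_0=\Sigma\kappa_0$, and Assumption 1 gives $\Sigma=I$. Step 2, with $K$ empty and Lemma 3(ii), then gives $p'_t=p_t$ successively up to $j^*$. Thus $\Psi'=\Psi$.

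Finally, suppose that $A$ is a parent of no child. If $F_1,\dots,F_J$ form a chain, there is no triad and Theorem 1(a) applies. Otherwise $F_j\not\subseteq F_{j+1}$ for some $j\ge1$, and conditions 1–3 hold. ∎

## Appendix C. Proofs of Theorem 1(a) and (b)

In each part we construct competitors whose kernels are rational functions of the original ones. To show that they change $\Psi$ almost everywhere, we evaluate them at the following *test kernels*.

Select two levels of each recorded variable to code the bits 0 and 1. Let $y_0\ne y_1$ be those of $Y$. Any other level is read as 0. A variable *copies* a bit if it takes the level coding that bit with probability $1-\delta$, spreading the remainder evenly over its other levels. To *link* an ancestor to $Y$ is to choose a shortest directed path from it to $Y$ and let each subsequent vertex copy its predecessor. Unspecified kernels are uniform. Let $\mu_z$ be the mean of $Y$ when the linked child is drawn from its kernel at $z$, and let $\bar\mu=r^{-1}\sum_z\mu_z$.

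### C.1 Failure of Condition T

Let $\mathcal B$ be the block containing $F_{j^*}$. By Dilworth (1950), a finite partially ordered set without three pairwise incomparable elements is a union of two chains. Hence $\mathcal B$ and each later block split into disjoint chains $\alpha,\beta$ under inclusion, one possibly empty.

Keep the kernels before $\mathcal B$, and replace the remaining blocks in order. Let $c$ be the index preceding the current block, with $c=-1$ for the first block. Assume inductively that $\mathbf 1^\top p'_c=\mathbf 1^\top p_c$. Let $\pi$ and $\pi'$ be $p_c$ and $p'_c$ normalized to sum to one. Define
$$G=\tau I+\mathbf 1(\pi-\tau\pi')^\top,\qquad H=\operatorname{diag}(\pi')^{-1}G^{-\top}\operatorname{diag}(\pi).$$
Here $\tau$ is a free parameter near one in $\mathcal B$, and $\tau=1$ in later blocks. Since $G^\top\pi'=\pi$,
$$G\mathbf 1=H\mathbf 1=\mathbf 1,\qquad G^\top\operatorname{diag}(\pi')H=\operatorname{diag}(\pi).\tag{7}$$
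In $\mathcal B$ we have $\pi'=\pi$, and so
$$G=\tau I+(1-\tau)\mathbf 1\pi^\top,\qquad H=\tau^{-1}I+(1-\tau^{-1})\mathbf 1\pi^\top.\tag{8}$$

List the indices of $\alpha$ as $i_1<i_2<\cdots$. Put $P_0=\mathbf 1$ and $P_s=\kappa_{i_1}\odot\dots\odot\kappa_{i_s}$, and set
$$\kappa'_{i_s}=(GP_s)/(GP_{s-1}).$$
Treat $\beta$ in the same way using $H$.

We check that these are valid kernels. The matrices depend only on $V_c$, which lies in every family of the block, and are constant if $c=-1$. As the families in a chain are nested, $\kappa'_{i_s}$ depends only on $F_{i_s}$. If $i_s\ge1$, it sums to $\mathbf 1$ over $m_{i_s}$. If the block contains $F_0$, then $\pi=\mathbf 1/r$ and the matrices (8) have unit column sums, so $\mathbf 1^\top\kappa'_0=1$. At $\tau=1$ no kernel changes. Positivity and the ranking, which are strict almost everywhere, therefore persist for $\tau$ near one.

Let $P_\alpha,P_\beta$ be the products of the original kernels along the two chains. The new products telescope to $GP_\alpha$ and $HP_\beta$. If $t$ is the last index of the block, (7) gives
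$$\mathbf 1^\top p'_t=(\mathbf 1^\top p_c)\,P_\alpha^\top G^\top\operatorname{diag}(\pi')HP_\beta=\mathbf 1^\top p_t .$$
This completes the induction. We obtain a smooth curve of competitors, with estimand $\Psi(\tau)$.

The derivative of $\Psi(\tau)$ at $\tau=1$ is a rational function of the original kernels. We show that it is not identically zero. Blocks after $\mathcal B$ contain no ancestral child of $Y$ and can be ignored. Below, the sign in $\tau^{\pm1}$ depends on the chain containing the linked child.

Suppose first that some responsive ancestor $M_i$ of $Y$ has $F_i\in\mathcal B$. Link it to $Y$, and let it copy $I(z=a^\dagger)$. Then $\pi=\mathbf 1/r$, and the only kernel in $\mathcal B$ that changes is $\kappa_i$, which is multiplied by $G$ or $H$. Thus
$$\Psi(\tau)=\bar\mu+\tau^{\pm1}(\mu_{a^\dagger}-\bar\mu).$$
As $\delta\to0$, the difference $\mu_{a^\dagger}-\bar\mu$ tends to $(y_1-y_0)(r-1)/r\ne0$.

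Otherwise $M_{j^*}$ is confounded, and a responsive ancestor $M_i$ belongs to an earlier block. Link $M_{j^*}$ to $Y$, and let both children copy $I(z=a^\dagger)$. Now $\pi$ is proportional to $\kappa_i(x)$, and only $\kappa_{j^*}$ changes in $\mathcal B$. Equations (1) and (8) give
$$\Psi(\tau)=\nu+\tau^{\pm1}(\bar\mu-\nu),\qquad \nu=\sum_{m_i}\kappa_i(x;a^\dagger)\,\pi^\top\mu .$$
As $\delta\to0$, we have $\nu\to y_1$, so $\bar\mu-\nu$ again has a non-zero limit.

In both cases the derivative is non-zero for almost every model. The identified set then contains an open interval. ∎

### C.2 Presence of a pivot

Let $M_v$ be a pivot, and choose a level $a^\circ\ne a^\dagger$. Let $\Sigma(x)$ exchange $a^\dagger$ and $a^\circ$ when $M_v$ takes the level coding 1, and let it be the identity otherwise. Set $p'_v=\Sigma p_v$, and define $\kappa'_0,\dots,\kappa'_v$ from it by summation and division. Set $\kappa'_t=\Sigma\kappa_t$ for $t>v$.

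By the definition of a pivot, each new kernel depends only on its family. Also $p'_J=\Sigma p_J$, so the observed law is unchanged. The new model satisfies Assumption 1 on a non-empty open set, namely wherever the original ranking is strict and the level of $M_v$ coding 1 is sufficiently improbable. It remains to show that the rational function $\Psi'-\Psi$ is not identically zero. Link a responsive ancestor $M_i$ to $Y$.

If $i>v$, let $M_i$ copy $I(z=a^\dagger)$. Only $\kappa_i$ changes, and
$$\Psi'-\Psi=(\mu_{a^\circ}-\mu_{a^\dagger})/|M_v|,$$
which is non-zero for small $\delta$.

If $i\le v$, let $M_i$ copy a fair coin. If $i<v$, also let $M_v$ copy $M_i$. This is compatible with the link, because on a shortest path $M_v$ can occur only directly after its parent $M_i$. Take $\kappa_0$ to be a constant positive vector $\lambda$ with $\lambda_{a^\dagger}\ne\lambda_{a^\circ}$.

No kernel of a recorded variable now depends on $z$. Every entry of $\kappa'_t/\kappa_t$ is therefore at most $\max_z\lambda_z/\min_z\lambda_z$, and copying errors remain $O(\delta)$ in the new model. Under the intervention, the probability that $M_i$ codes 1 tends to $1/2$ in the original model. In the new model it tends to $\lambda_{a^\circ}/(\lambda_{a^\circ}+\lambda_{a^\dagger})\ne1/2$. Since $Y$ reproduces that bit in the limit, $\Psi'\ne\Psi$ for small $\delta$. ∎

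## Appendix D. Proof of Proposition 1

Fix $l$ and suppress it. Write $\kappa^z(m)$ for the mediator law given $A_M=z$, and put $\Delta=1-\varepsilon_{a^\dagger}-\varepsilon_{a^\circ}$. Assumptions 2 and 3 give
$$f(m\mid a^\dagger)=(1-\varepsilon_{a^\dagger})\kappa^{a^\dagger}(m)+\varepsilon_{a^\dagger}\kappa^{a^\circ}(m),$$
$$f(m\mid a^\dagger)-f(m\mid a^\circ)=\Delta\{\kappa^{a^\dagger}(m)-\kappa^{a^\circ}(m)\}.$$
Hence
$$\kappa^{a^\dagger}(m)=f(m\mid a^\dagger)+\omega_{a^\dagger}\{f(m\mid a^\dagger)-f(m\mid a^\circ)\}.$$
The kernel of $Y$ is its observed conditional law given $(L,A,M)$. Substitution in (1) proves (3).

For the second claim, the means of $M_i$ at the two levels of $A_M$ differ by $d_i/\Delta$. The law of total covariance gives $\gamma_a=\varepsilon_a(1-\varepsilon_a)/\Delta^2$. Equivalently,
$$\gamma_{a^\dagger}=\omega_{a^\dagger}(1+\omega_{a^\circ}),\qquad\gamma_{a^\circ}=\omega_{a^\circ}(1+\omega_{a^\dagger}).$$
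The left side of (4) therefore factors as $(\omega-\omega_{a^\dagger})(\omega+1+\omega_{a^\circ})$, whose only non-negative root is $\omega_{a^\dagger}$. ∎
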